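\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\tvd}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Estimating Low-Rank Discrete Distributions\\ Under Local Privacy and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of rank-$r$ distributions on $[d]\times[d]$, which have
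about $s=rd$ parameters on $k=d^2$ symbols, when each user sends one private or
short message. For $\eps=O(1)$, $r\ge\log d$ and total variation error
$\alpha\le c/\sqrt{\log d}$, the sample complexity of $\eps$-locally private
public-coin protocols with $R$ rounds is
\[
\Theta\Big(\frac{s^2}{\alpha^2\eps^2}\cdot R\big((ek/s)^{1/R}-1\big)\Big)
\]
for every $R$. Thus low rank is worth exactly as much as $s$-sparsity, but only
with $\Omega(\log(k/s))$ rounds, whereas sparsity needs one. The same formula
holds for $\ell\le\log_2 d$ bits, with $2^\ell$ in place of $\eps^2$. With
unlimited rounds, the next $\log_2(d/r)$ bits save only logarithmic factors.
The upper bound comes from a reweighted power iteration that needs no
incoherence or spectral gap. The lower bound comes from an exact reduction to
Gaussian measurements and a matrix-valued measure of information.
\end{abstract}

\section{Introduction}
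Local privacy and communication constraints raise the cost of learning a
distribution on $k$ symbols from order $k$ to order $k^2$ samples. On large
domains one must therefore exploit structure. Acharya, Kairouz, Liu and
Sun~\cite{AKLS} showed that this is possible for sparsity: the number of
parameters $s$ replaces $k$, up to a factor $\log(k/s)$, and the users need not
interact. Many large distributions, however, have few parameters and full
support. The standard example is a pair of attributes, such as two words of a
document, that are independent given a latent class. Their joint distribution is
a matrix of low rank. We ask whether the number of parameters is still the
effective domain size, and find that the answer depends on the number of rounds
of interaction.

\subsection{Notations and problem set-up}
We identify a distribution on $[d]\times[d]$ with its matrix $P$, and let
$\cM_{d,r}$ be the set of such distributions with rank at most $r$. This set
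contains all mixtures of $r$ product distributions. We write $\|\cdot\|$ for the
Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and
$\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms, so
$\tvd(P,P')=\frac12\|P-P'\|_1$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are
in decreasing order and logarithms are natural. The letters $c,C$ denote positive
absolute constants that may change from line to line. Throughout, $d$ exceeds an
absolute constant.

\medskip\noindent\textbf{Local constraints.}
A channel $W$ is $\eps$-locally differentially private ($\eps$-LDP) if
$W(y\mid x)\le e^\eps W(y\mid x')$ for all $x,x',y$. For an integer $\ell\ge1$,
let $\cW_{\eps,\ell}$ be the set of $\eps$-LDP channels with at most $2^\ell$
outputs. We allow one of $\eps=\infty$ (no privacy) and $\ell=\infty$ (countably
many outputs). Put
\[
K=\min\{2^\ell,e^\eps\},\qquad \gamma=K\tanh^2(\eps/2).
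\]
Then $\gamma=\Theta(\eps^2)$ when $\eps=O(1)$, and $\gamma=2^\ell$ when
$\eps=\infty$.

\medskip\noindent\textbf{Protocols with $R$ rounds.}
Each of $n$ users holds an independent sample from $P$ and speaks once. The users
are divided in advance into $R$ groups. A user in group $t$ applies a channel
from $\cW_{\eps,\ell}$, which may depend on public randomness and on the messages
of groups $1,\dots,t-1$. The case $R=1$ is simultaneous message passing, and
$R=\infty$ allows any sequentially interactive protocol.

\medskip\noindent\textbf{Low-rank distribution estimation.}
Let $\SC_R=\SC_R(\alpha,\cM_{d,r},\cW_{\eps,\ell})$ be the least $n$ for which
some $R$-round protocol outputs a distribution $\hat P$ with
$\Pr(\tvd(\hat P,P)\le\alpha)\ge0.9$ for every $P\in\cM_{d,r}$.

\subsection{Previous results and our contribution}
Without constraints, Jain and Orlitsky~\cite{JO} learn $\cM_{d,r}$ from
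$O(rd\log^2(r/\alpha)/\alpha^2)$ samples. Under local constraints, the only
earlier bounds we know of come from the unstructured problem, whose complexity on
$k$ symbols is $\Theta(k^2/(\alpha^2\gamma))$ for $\eps=O(1)$, or for
$\eps=\infty$ and $2^\ell\le k$ \cite{ACLST,ACT,BHO,DJW}. Taking $k=rd$ and
$k=d^2$ places the answer between $r^2d^2/(\alpha^2\gamma)$ and
$d^4/(\alpha^2\gamma)$.

Our results are stated in terms of
\[
\Psi_R(x)=R\big((ex)^{1/R}-1\big),\quad \Psi_\infty(x)=\log(ex),\qquad
\alpha_0=\min\Big\{\frac1{\sqrt{\log d}},\frac{\sqrt r}{\log d}\Big\}.
\]
For $x\ge1$ we have $\log(ex)\le\Psi_R(x)\le ex$, and
\begin{equation}\label{eq:psi}
\Psi_R(x)=\Theta(Rx^{1/R})\ \text{ if } R\le\log(ex),\qquad
\Psi_R(x)=\Theta(\log(ex))\ \text{ if } R\ge\log(ex).
\end{equation}
Changing $x$ by a constant factor changes $\Psi_R(x)$ by at most a constant
factor, uniformly in $R$.

\begin{theorem}[Bounds for $R$ rounds]\label{thm:main}
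Let $2\le r\le d$ and $R\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(a)] If $K\le d$ and $\alpha\in(0,1)$, then
\[
\SC_R\le C\,\frac{r(r+\log d)\,d^2}{\alpha^2\gamma}\,\Psi_R(d/r).
\]
The protocol uses $\mathrm{poly}(n,d)$ arithmetic operations.
\item[(b)] If $\alpha\le c\,\alpha_0$, then for all $\eps$ and $\ell$,
\[
\SC_R\ge c\,\frac{r^2d^2}{\alpha^2\gamma}\,\Psi_R(d/r).
\]
\end{enumerate}
In particular, the bounds match up to a constant factor, for every $R$, when
$K\le d$, $r\ge\log d$ and $\alpha\le c/\sqrt{\log d}$.
\end{theorem}

To compare with the sparse case, put $s=rd$ and $k=d^2$, so that $d/r=k/s$. For
$\eps=O(1)$, in the range where the bounds match, the sample complexities in units
of $1/(\alpha^2\eps^2)$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Class & Rounds & Sample complexity\\\hline
$s$-sparse \cite{AKLS} & $1$ & $s^2\log(ek/s)$\\
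rank $r$ & $1$ & $sk$\\
rank $r$ & $R\le\log(ek/s)$ & $s^2\,R\,(k/s)^{1/R}$\\
rank $r$ & unlimited & $s^2\log(ek/s)$\\\hline
\end{tabular}
\end{center}
The first and last lines agree, including the logarithm. For sparse distributions
the logarithm is the entropy of the support. For low-rank distributions it counts
how many times a weak correlation with the column space must be doubled. When
$r\le d^{1-\Omega(1)}$ and $R$ is fixed, one more round saves a polynomial factor,
so this single estimation problem separates every constant number of rounds from
the next.

Theorem~\ref{thm:main} shows that each of the first $\log_2d$ bits halves the
sample complexity. For sparse distributions the upper bound of~\cite{AKLS} keeps
halving until $\ell=\log_2 s$, where it meets the centralized rate up to a
logarithm. For low-rank distributions the gain stops early.

\begin{theorem}[Bounds for long messages]\label{thm:long}
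Let $\eps=\infty$, $d\le2^\ell\le d^2$, $2\le r\le d$ and $\alpha\le c\,\alpha_0$.
Then
\begin{align*}
c\,\frac{rd}{\alpha^2}\min\Big\{\frac r{\log d},\frac{d^2}{2^\ell}\Big\}
&\le\SC_\infty\le
C\,\frac{rd}{\alpha^2}\min\Big\{r,\frac{d^2}{2^\ell}\Big\}\log^2\frac d\alpha,\\
c\,\frac{rd}{\alpha^2}\cdot\frac{d^2}{2^\ell}
&\le\SC_1\le C\,\frac{rd}{\alpha^2}\cdot\frac{d^2}{2^\ell}\log^2\frac r\alpha .
\end{align*}
\end{theorem}

Up to logarithmic factors, $\SC_\infty$ is therefore constant for
$d\le2^\ell\le d^2/r$. Beyond that range each bit halves it again, and one round
is as good as many.

Some cases remain open. For $r<\log d$ the two bounds of Theorem~\ref{thm:main}
differ by a factor $O((\log d)/r)$. The lower bounds need $\alpha\le c\alpha_0$ to
keep the hard instances nonnegative, and we do not determine the rate for larger
$\alpha$. The upper bounds use public coins and assume that the rank is exactly
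at most $r$.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:related} describes related work. Section~\ref{sec:rounds} proves
Theorem~\ref{thm:main}, with the lemmas for the upper bound deferred to the
appendix. Section~\ref{sec:long} proves Theorem~\ref{thm:long}.

\subsection{Related work}\label{sec:related}
After~\cite{AKLS}, sparse estimation was revisited by Xiong et al.~\cite{Xiong}
through compressive sensing, and by Chen, Kairouz and \"Ozg\"ur~\cite{CKO}, who
removed the factor $\log(k/s)$ under communication constraints for large $n$.
Centralized learning of low-rank distributions was studied in~\cite{HKKV,JO}. Our
initial weights, which are proportional to the marginals, follow~\cite{JO}.

Interaction does not improve the rate for unstructured
distributions~\cite{ACLST,BHO}. It is known to help for some learning
problems~\cite{DF} and for sparse and block-sparse mean estimation~\cite{ACST}.
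Protocols in which a user speaks several times can be stronger
still~\cite{JMNR}, and we do not consider them.

Our algorithm builds on randomized range finding~\cite{HMT} and the noisy power
method of Hardt and Price~\cite{HP}. Its messages combine the hashing
of~\cite{AKLS} with the halfspace randomizer of~\cite{DJW}, and its weights are a
variant of $\ell_1$ Lewis weights~\cite{CP,Lewis}. The difficulty specific to our
problem is that the weights must be learned during the iteration, so the matrix
being powered changes from round to round.

The closest lower bounds concern query models. Simchowitz, El Alaoui and
Recht~\cite{SER} show that finding an $r$-dimensional eigenspace takes
$\Omega(r\log d)$ matrix--vector products when $d\ge\mathrm{poly}(r)$. We borrow
their plan of controlling one direction at a time and combining the directions
through a determinant. Kacham and Woodruff~\cite{KW} show, with the prior that we
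also use, that matrix recovery from $b$ noisy linear measurements per round takes
$\Omega(\log(d^2/b)/\log\log d)$ rounds. Our bound restricts only the total energy
of the measurements and is sharp in the rank and the number of rounds together.
Its proof also uses a channel inequality of the type found in~\cite{ACT,BHO}, a
simulation in the spirit of Bernoulli factories~\cite{KO}, and the method of
mixtures~\cite{DKL}.

\section{Low-rank estimation with $R$ rounds}\label{sec:rounds}
The protocol has two parts. It first finds a subspace that nearly contains the
columns of $P$, by repeatedly multiplying $P$ with a thin matrix. It then projects
an ordinary frequency estimate onto this subspace. We analyze it in
Section~\ref{sec:upper} and prove the lower bound in Section~\ref{sec:lower}.

\subsection{Upper bound with $R$ rounds}\label{sec:upper}
We may assume that $P$ is symmetric. Indeed, a user holding $(i,j)$ can replace it
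by $(i,d+j)$ or $(d+j,i)$ with equal probability. This doubles $d$ and $r$, and
the new matrix has $P/2$ as a block. It then suffices to find a matrix $\hat P$
with $\|\hat P-P\|_1\le\alpha/2$: we double the relevant block and output the
distribution closest to it in $\ell_1$.

Let $p_i=\sum_jP_{ij}$ and let $\cX$ be the column space of $P$. Set
\[
L=\max\{1,\lfloor K/2\rfloor\},\qquad \theta=\frac{e^\eps-1}{e^\eps-1+2L}
\quad(\theta=1\text{ if }\eps=\infty).
\]
If $L=1$, then $\theta=\tanh(\eps/2)$ and $K<4$. If $L\ge2$, then $\theta\ge3/7$
and $L\ge K/3$. In both cases $L\theta^2\ge\gamma/17$.

\medskip\noindent\textbf{The sketch.}
Let $Q\in\RR^{d\times m}$ have rows $q_j$ with $\|q_j\|\le1$. Each user has its
own public, uniformly random function $h:[d]\to[L]$ and its own public
independent vectors $g_1,\dots,g_d\sim N(0,I_m)$. A user holding $(i,j)$ draws a
private sign $\chi$ with mean $\|q_j\|$. With probability $\theta$ it sends
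\[
(y,b)=\big(h(i),\ \chi\sign\langle g_i,q_j\rangle\big),
\]
where $\sign0=1$. Otherwise it sends a uniform element of $[L]\times\{\pm1\}$.
There are $2L\le2^\ell$ messages, and each has probability between
$\frac{1-\theta}{2L}$ and $\theta+\frac{1-\theta}{2L}$. The ratio of these is
$e^\eps$, so the channel lies in $\cW_{\eps,\ell}$.

The server forms the $d\times m$ matrix $Z$ whose $i$th row is
$\theta^{-1}\sqrt{\pi/2}\;\mathbf 1\{h(i)=y\}\,b\,g_i$. Given the sample, all rows
other than the user's own have mean zero, and
$\EE[\chi\sign\langle g,q\rangle\,g]=\sqrt{2/\pi}\,q$. Hence $\EE Z=PQ$. We write
$\textsc{Sketch}(Q)$ for the average of $Z$ over $n_0$ new users. Note also that
\begin{equation}\label{eq:hit}
\Pr(h(i)=y)=\frac{1+\theta(L-1)p_i}{L}\in\Big[\frac{1+Lp_i}{5L},\ \frac{1+Lp_i}{L}\Big].
\end{equation}

For weights $w\in[1,\infty)^d$ let $D_w=\diag(1/w_1,\dots,1/w_d)$. Call $w$
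\emph{admissible} if $w_i\ge1+Lp_i$ for all $i$. Put
$\tau=24\sqrt{m/(n_0L\theta^2)}$.

\begin{lemma}\label{lem:noise}
Let $n_0\ge mL$. Fix $Q$ as above, an admissible $w$, and a subspace
$E\subseteq\RR^d$ of dimension at most $m$. With probability at least $1-e^{-m}$,
the noise $N=\textsc{Sketch}(Q)-PQ$ satisfies $\|N^\top D_w^{1/2}z\|\le\tau\|z\|$
for all $z\in E$.
\end{lemma}

\noindent\textbf{The scheme.}
The sketch can only multiply $P$ by a matrix with bounded rows. If an iterate
concentrates on a few rows, scaling it down to meet this condition destroys the
progress made. We instead increase the weights of those rows. Let $C_0$ be a
large constant, and set
\begin{gather*}
m=\lceil C_0(r+\log d)\rceil,\qquad \delta=\lceil d/m\rceil^{-1/2},\qquad
T=\min\{R,\lfloor1+\log(1/\delta)\rfloor\},\\
n_0=\lfloor n/(4T)\rfloor,\qquad \mu=\tau/\delta,\qquad \kappa=1/(32\delta).
\end{gather*}
For $Y\in\RR^{d\times m}$ define
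\[
\Gamma(Y,w)=Y^\top D_wY+\mu^2I,\qquad
F_i(Y,w)=\max_{v\ne0}\frac{|(Yv)_i|}{\sqrt{v^\top\Gamma(Y,w)v}}.
\]
Thus $F_i(Y,w)$ is the norm of the $i$th row of $Y\Gamma(Y,w)^{-1/2}$. It is
nondecreasing in every coordinate of $w$. We abbreviate $D_{w^{(t)}}$ to $D_t$.

\begin{algorithm}[ht]
\caption{Reweighted power iteration with projection}\label{alg}
\begin{enumerate}
\item Let $Q_0\in\RR^{d\times m}$ have independent uniform entries $\pm1/\sqrt m$.
\item In round $1$, run $\textsc{Sketch}(Q_0)$ and let $S_i$ be the number of its
users with $h(i)=y$. Set $w^{(0)}_i=\max\{1,10LS_i/n_0\}$.
\item In round $t=1,\dots,T-1$:
\begin{enumerate}
\item Obtain two independent sketches $Y_t',Y_t$ from $\textsc{Sketch}(Q_{t-1})$.
\item Start from $w=w^{(t-1)}$. While some $i$ has $F_i(Y_t',w)>10\delta w_i$,
double $w_i$. Call the result $w^{(t)}$. Abort if $\sum_iw_i$ ever exceeds $41d$.
\item Set $\Gamma_t=\Gamma(Y_t,w^{(t)})$ and $Q_t=\kappa D_tY_t\Gamma_t^{-1/2}$.
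Abort if a row of $Q_t$ has norm above $1$.
\end{enumerate}
\item In round $T$, obtain $Y_T=\textsc{Sketch}(Q_{T-1})$. Let $D=D_{T-1}$ and let
$\Pi$ be the orthogonal projector onto the column space of $D^{1/2}Y_T$.
\item In any round, let $\lfloor n/2\rfloor$ other users run the sketch with the
whole cell $(i,j)$ as the row index, with one column, and with $q\equiv1$. This
gives an unbiased estimate $\tilde P$ of $P$.
\item Output $\hat P=D^{-1/2}\,\Pi\,D^{1/2}\tilde PD^{1/2}\,\Pi\,D^{-1/2}$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} uses $T\le R$ rounds and at most $2Tn_0+n/2\le n$ users. Write
$\Psi=\Psi_R(d/r)$. The parameters satisfy
\begin{equation}\label{eq:params}
\delta^{-2}\le d/r,\qquad T\delta^2\le1,\qquad T\le\Psi,\qquad
T\delta^{-2/T}\le C\Psi,\qquad m\le Cr\Psi .
\end{equation}
The first holds because $m\ge2r$. The next two follow from
$T\le1+\log(1/\delta)\le\min\{1/\delta,\log(ed/r)\}$. The fourth follows
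from~\eqref{eq:psi} if $T=R$, and from $\delta^{-2/T}\le e^2$ otherwise. The last
holds because $r\log(ed/r)\ge\max\{r,\log d\}$. We take
$n\ge C\,rmd^2\Psi/(\alpha^2\gamma)$. Since $\gamma,L\le d$, this gives
$n_0\ge mL$.

Let $N_t=Y_t-PQ_{t-1}$ and $N_t'=Y_t'-PQ_{t-1}$. The next lemma says that the
noise is small and that the total weight stays $O(d)$, however many rounds are
used.

\begin{lemma}\label{lem:weights}
With probability at least $0.95$, the algorithm does not abort and the following
hold.
\begin{enumerate}
\item[(G1)] The vector $w^{(0)}$ is admissible and $\sum_iw_i^{(0)}\le40d$.
\item[(G2)] $\|Q_0^\top x\|\ge\|x\|/2$ for all $x\in\cX$.
\item[(G3)] Each $N$ among the $N_t$ and $N_t'$ has $\|D_0^{1/2}N\|\le\mu$, and its
$i$th row has norm at most $\tau(w_i^{(0)})^{1/2}$.
\item[(G4)] $\|N_t^\top D_tx\|\le\tau\|D_t^{1/2}x\|$ for all $x\in\cX$ and
$1\le t<T$.
\end{enumerate}
\end{lemma}

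The main step is that the iteration converges even though its geometry changes.
The proof depends on the fact that the weights only increase.

\begin{lemma}\label{lem:power}
Let $M=D^{1/2}PD^{1/2}$. On the event of Lemma~\ref{lem:weights},
$\|M(I-\Pi)\|\le1024\,\tau\,\delta^{-1/T}$.
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:weights}
and~\ref{app:power}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Condition on Steps 1--4 and on the event of Lemma~\ref{lem:weights}. Let
$w=w^{(T-1)}$ and $\tilde M=D^{1/2}\tilde PD^{1/2}$. The matrix $M$ is symmetric
of rank at most $r$, and $M-\Pi M\Pi=M(I-\Pi)+(I-\Pi)M\Pi$. So
Lemma~\ref{lem:power} gives
$\|M-\Pi M\Pi\|_F\le2048\sqrt r\,\tau\delta^{-1/T}$.

For unit vectors $u,v$, the contribution of one user to $u^\top\tilde Mv$, before
averaging, has second moment
\[
\frac{\pi}{2\theta^2}\sum_{i,j}\frac{u_i^2v_j^2}{w_iw_j}\Pr(h(i,j)=y)
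\le\frac{\pi}{2\theta^2}\sum_{i,j}\frac{u_i^2v_j^2}{w_iw_j}\cdot\frac{1+LP_{ij}}{L}
\le\frac{\pi}{2L\theta^2}.
\]
Summing over $u,v$ in an orthonormal basis of the range of $\Pi$ gives
$\EE\|\Pi(\tilde M-M)\Pi\|_F^2\le Cm^2/(n\gamma)$. By Cauchy--Schwarz,
\[
\|\hat P-P\|_1=\sum_{i,j}\sqrt{w_iw_j}\,\big|(\Pi\tilde M\Pi-M)_{ij}\big|
\le41d\,\|\Pi\tilde M\Pi-M\|_F .
\]
By Markov's inequality and~\eqref{eq:params}, with overall probability at least
$0.9$,
\[
\|\hat P-P\|_1^2\le\frac{Cd^2}{n\gamma}\big(rmT\delta^{-2/T}+m^2\big)
\le\frac{C\,rmd^2\,\Psi}{n\gamma}.
\]
This is at most $\alpha^2/4$ for our choice of $n$.
\end{proof}

\subsection{Lower bound with $R$ rounds}\label{sec:lower}
We use distributions on $([d]\times\{\pm1\})\times[d]$ of rank at most $r+1$, where
$1\le r\le c_0d$ and $c_0$ is a small constant. This is enough. Given the
parameters $(d,r)$ of the theorem, apply the construction with
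$d'=\lfloor d/2\rfloor$ and $r'=\min\{r-1,\lfloor c_0d'\rfloor\}$, which changes
all bounds and $\alpha_0$ by constant factors only. A protocol with $n$ users has
at most $n$ nonempty rounds, so we may also take $R$ finite, as large as we like
in the case $R=\infty$.

Let $\beta=C_2\alpha/\sqrt r$ for a large constant $C_2$, and let $c_*\in(0,1)$ be
the absolute constant fixed in the proof of Lemma~\ref{lem:sim}. For
$\Theta\in\RR^{d\times d}$ with $\beta\|\Theta\|_\infty\le1$, define
\[
P_\Theta((i,b),j)=\frac{1+b\,c_*\beta\,\Theta_{ij}}{2d^2},\qquad\text{so that}\qquad
\tvd(P_\Theta,P_{\Theta'})=\frac{c_*\beta}{2d^2}\|\Theta-\Theta'\|_1 .
\]
If $\Theta$ has rank at most $r$, then $P_\Theta$ has rank at most $r+1$.

A \emph{Gaussian query} is a matrix $A$, and its answer is
$\langle A,\Theta\rangle$ plus independent $N(0,1)$ noise. For a procedure that
makes such queries in rounds, let $\cF_t$ describe everything it has drawn or
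seen by the end of round $t$. The queries of round $t$ are generated from
$\cF_{t-1}$ and fresh randomness.

\begin{lemma}\label{lem:sim}
For each $R$-round protocol with $n$ users there is an $R$-round procedure with
$n$ Gaussian queries such that, whenever $\beta\|\Theta\|_\infty\le1$, its output
has the same law as the output of the protocol on $P_\Theta$. For all $\Theta$,
each query $A$ of round $t$ satisfies
\[
\EE\big[\|A\|_F^2\mid\cF_{t-1}\big]\le\eta:=C\beta^2\gamma/d^2,\qquad
\EE\big[\|A\|_1^2\mid\cF_{t-1}\big]\le C\beta^2 .
\]
\end{lemma}

We run this procedure on $\Theta=UV^\top$, where $U,V\in\RR^{d\times r}$ have
independent $N(0,1)$ entries. Put
\[
\rho=\frac{n\eta}{r}=\Theta\Big(\frac{n\alpha^2\gamma}{r^2d^2}\Big),\qquad
\Lambda=\log\frac dr,\qquad \Delta=r\Lambda,\qquad h=\lceil r/2\rceil .
\]
Our goal is $\rho\ge c\Psi_R(d/r)$. This is immediate if $\rho>d/r$, so we assume
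from now on that
\begin{equation}\label{eq:rho}
\rho\le d/r .
\end{equation}
We measure progress by the $r\times r$ matrix
\[
J_t=\sum_{A\text{ queried in rounds }1,\dots,t}\big(U^\top AA^\top U+V^\top A^\top AV\big).
\]
For a unit vector $z$, the number $z^\top J_tz$ is the total signal-to-noise ratio
spent so far on $Uz$ and $Vz$. A \emph{$t$-guess} is a vector $x\in\RR^d$ with
$\|x\|\le1$ that is generated from $\cF_t$ and fresh randomness. The next lemma
bounds the correlation of a guess with the factors in all directions at once.

\begin{lemma}\label{lem:guess}
For each $t$-guess $x$ there is a random variable $\zeta\ge0$ with
$\EE\zeta\le C\Delta$ such that $V^\top xx^\top V\preceq4J_t+\zeta I$. The same
holds with $U$ in place of $V$.
\end{lemma}

Applied to the queries, this limits the growth of $J_t$. Applied to the output, it
shows that $J_R$ must be large.

\begin{lemma}\label{lem:growth}
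For an absolute constant $C_1$, with probability at least $0.98$,
\[
\lambda_h(J_R)\le\Delta e^{C_1\rho}\qquad\text{and}\qquad
\lambda_h(J_R)\le(\Delta+C_1r\rho)\Big(1+\frac{2C_1\rho}{R}\Big)^{R-1}.
\]
\end{lemma}

\begin{lemma}\label{lem:need}
Let $\alpha\le c\alpha_0$. If the protocol estimates every distribution of rank at
most $r+1$ to within $\alpha$ with probability $0.9$, then
$\lambda_h(J_R)\ge d/128$ with probability at least $0.8$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The events of Lemmas~\ref{lem:growth} and~\ref{lem:need} intersect. For small
$c_0$, the first bound of Lemma~\ref{lem:growth} gives
$C_1\rho\ge\Lambda-\log(128\Lambda)\ge\Lambda/2$. By~\eqref{eq:psi}, this proves
the claim for $R\ge\log(ed/r)$. For smaller $R$ we have
$R\le2\Lambda\le4C_1\rho$ and $\Delta\le2C_1r\rho$, so the second bound gives
\[
\frac d{128}\le3C_1r\rho\Big(\frac{6C_1\rho}{R}\Big)^{R-1}
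\le rR\Big(\frac{6C_1\rho}R\Big)^R .
\]
Since $(128R)^{1/R}\le256$, we get $\rho\ge cR(d/r)^{1/R}$.
\end{proof}

It remains to prove the four lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
It suffices to generate the message of a given channel $W\in\cW_{\eps,\ell}$ from
one query. Write $W^\pm_{ij}(y)=W(y\mid(i,\pm1),j)$. Let $\nu$ be the law of the
message under the uniform distribution, and for $\nu(y)>0$ let
\[
(B_y)_{ij}=\frac{W^+_{ij}(y)-W^-_{ij}(y)}{2d^2\nu(y)} .
\]
Under $P_\Theta$ the message has law
$\nu(y)(1+c_*\beta\langle B_y,\Theta\rangle)$. We have $\|B_y\|_1\le1$ and
$\sum_y\nu(y)B_y=0$. Let $M_y=\max_xW(y\mid x)$, so that $\sum_yM_y\le K$. Privacy
gives $|W^+_{ij}-W^-_{ij}|\le\tanh(\eps/2)(W^+_{ij}+W^-_{ij})$, and therefore
\begin{equation}\label{eq:trace}
\sum_y\nu(y)\|B_y\|_F^2\le\tanh^2(\eps/2)\sum_y
\frac{2M_y\sum_{i,j}\big(W^+_{ij}(y)+W^-_{ij}(y)\big)}{4d^4\nu(y)}\le\frac{\gamma}{d^2}.
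\end{equation}

Fix a smooth, odd, $2\pi$-periodic function $f(x)=\sum_{a\ge1}f_a\sin(ax)$ with
$f(x)=x$ on $[-1,1]$. Then $\sum_aa^2|f_a|<\infty$ and $F:=\sum_a|f_a|\ge1$. Set
$c_*=1/(2\sqrt e\,F)$. Draw $y\sim\nu$, and independently draw $a$ with
probability $|f_a|/F$. Query $A=a\beta B_y$ and call the answer $o$. With
probability $\frac12(1+\sign(f_a)\sin o)$ output $y$. Otherwise output a fresh
sample from $\nu$.

Suppose $\beta\|\Theta\|_\infty\le1$. Then $x_y=\beta\langle B_y,\Theta\rangle$
lies in $[-1,1]$, and $\EE[\sin o\mid y,a]=e^{-1/2}\sin(ax_y)$. So $y$ is kept
with probability $\frac12+c_*x_y$, which averages to $\frac12$ under $\nu$. The
output thus has law $\nu(y)(\frac12+c_*x_y)+\frac12\nu(y)$, as required. The
moment bounds follow from $\EE a^2\le C$, \eqref{eq:trace} and $\|B_y\|_1\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
By symmetry we consider only $V$. Let $S=\frac18V^\top xx^\top V-\frac12J_t$. We
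first show that for each fixed unit vector $z\in\RR^r$,
\begin{equation}\label{eq:onedir}
\EE\exp(z^\top Sz)\le\sqrt2 .
\end{equation}
Condition on $U$, on $V(I-zz^\top)$, and on all internal randomness of the
procedure and the guess. Then $v=Vz$ is still $N(0,I_d)$. After subtracting a
known quantity, the answer to the $u$th query $A_u$ is
$o_u=\langle a_u,v\rangle+N(0,1)$, where $a_u=A_u^\top Uz$ is determined by the
earlier answers. Summing over the first $t$ rounds, let $G=\sum_ua_ua_u^\top$ and
$\xi=\sum_uo_ua_u$. Note that $\tr G\le z^\top J_tz$.

Relative to $v=0$, the likelihood of the answers is
$\exp(\langle v,\xi\rangle-\frac12v^\top Gv)$. So the posterior of $v$ is Gaussian
with covariance $(I+G)^{-1}$ and mean $\bar v=(I+G)^{-1}\xi$. If $v$ had the prior
$N(0,\sigma I)$, the answers would have relative density
\[
Z_\sigma=\det(I+\sigma G)^{-1/2}\exp\big(\tfrac12\xi^\top(\sigma^{-1}I+G)^{-1}\xi\big).
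\]
The true density is $Z_1$, so $\EE[Z_2/Z_1]=1$. For $g\ge0$ we have
$\frac{1+g}{1+2g}\ge e^{-g}$ and
$\frac1{1/2+g}-\frac1{1+g}\ge\frac1{2(1+g)^2}$. Applying these to the eigenvalues
of $G$ gives
\[
Z_2/Z_1\ge\exp\big(\tfrac14\|\bar v\|^2-\tfrac12\tr G\big).
\]
Now $\frac18\langle x,v\rangle^2\le\frac14\|\bar v\|^2+\frac14\langle x,v-\bar v\rangle^2$.
Given the answers, $\langle x,v-\bar v\rangle$ is a centered Gaussian of variance
at most $1$, so $\exp(\frac14\langle x,v-\bar v\rangle^2)$ has conditional mean at
most $\sqrt2$. This proves~\eqref{eq:onedir}.

By Jensen's inequality, \eqref{eq:onedir} also holds for $\|z\|\le1$. So the
average $\mathcal I$ of $\exp(z^\top Sz)$ over the unit ball has
$\EE\mathcal I\le\sqrt2$. Let $z_0$ be a top unit eigenvector of $S$. Restrict the
average to the ball of radius $r/d$ around $z_0/2$, which has relative volume
$e^{-\Delta}$, and use Jensen's inequality on that ball:
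\[
\log\mathcal I\ge-\Delta+\frac{\lambda_1(S)}4+\frac{(r/d)^2}{r+2}\tr S .
\]
Since $\tr S\ge-\frac12\tr J_t$, we obtain $8S\preceq\zeta I$ with
$\zeta=32\big(\mathcal I+\Delta+\frac r{d^2}\tr J_t\big)$. Finally,
$\EE\tr J_t\le n\eta\,\EE(\|U\|^2+\|V\|^2)\le Cdr\rho\le Cd^2$
by~\eqref{eq:rho}. Hence $\EE\zeta\le C\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $H_t=\Delta I+J_t$ and
$E_t=H_{t-1}^{-1/2}(J_t-J_{t-1})H_{t-1}^{-1/2}\succeq0$. For a $(t-1)$-guess $x$,
Lemma~\ref{lem:guess} gives $V^\top xx^\top V\preceq(4+\zeta/\Delta)H_{t-1}$. The
left side has rank at most one, so
\[
\EE\big[x^\top VH_{t-1}^{-1}V^\top x\big]\le\EE[4+\zeta/\Delta]\le C .
\]
Let $A$ be a query of round $t$. The matrix $\EE[A^\top A\mid\cF_{t-1}]$ is
positive semidefinite with trace at most $\eta$. By its spectral decomposition it
equals $\eta\,\EE[xx^\top\mid\cF_{t-1}]$ for some $(t-1)$-guess $x$. Given
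$\cF_{t-1}$, both $A$ and $x$ are independent of $(U,V,H_{t-1})$. Therefore
$\EE\tr(H_{t-1}^{-1}V^\top A^\top AV)\le C\eta$, and likewise for the term with
$U$. Summing over all queries gives $\EE\sum_t\tr E_t\le Cn\eta=Cr\rho$. The
queries of round $1$ are independent of $(U,V)$, so also
$\EE\tr J_1\le2rn\eta=2r^2\rho$. By Markov's inequality, with probability at least
$0.98$,
\[
\sum_t\tr E_t\le C_1h\rho\qquad\text{and}\qquad\tr J_1\le C_1hr\rho .
\]

Let $\Phi(H)$ be the geometric mean of the $h$ largest singular values of $H$. It
is submultiplicative, because $\Phi(H)^h$ is the operator norm of the $h$th
exterior power of $H$. Since $H_t=H_{t-1}^{1/2}(I+E_t)H_{t-1}^{1/2}$, the AM--GM
inequality gives
\[
\Phi(H_t)\le\Phi(H_{t-1})\,\Phi(I+E_t)\le\Phi(H_{t-1})\Big(1+\frac{\tr E_t}h\Big).
\]
Also $\lambda_h(J_R)\le\Phi(H_R)$. Starting from $\Phi(H_0)=\Delta$ gives the first
bound. For the second, start from $\Phi(H_1)\le\Delta+\tr J_1/h$. If $R\ge2$,
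AM--GM bounds the product of the other $R-1$ factors by
$(1+C_1\rho/(R-1))^{R-1}\le(1+2C_1\rho/R)^{R-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:need}]
Let $\cT$ be the compact set of matrices $\Theta'$ with rank at most $r$,
$\beta\|\Theta'\|_\infty\le1$ and $\sum_{i,j}(\Theta'_{ij})^4\le900d^2r^2$. We have
$\EE\Theta_{ij}^4=3r(r+2)\le9r^2$. By Bernstein's inequality and a union bound,
$\|\Theta\|_\infty\le C(\sqrt{r\log d}+\log d)$ with probability $0.99$, and this
is at most $1/\beta$ when $\alpha\le c\alpha_0$. So
$\Pr(\Theta\in\cT)\ge0.98$.

Let $\hat P$ be the output of the procedure, let $\hat\Theta\in\cT$ minimize
$\tvd(\hat P,P_{\hat\Theta})$, and put $E=\Theta-\hat\Theta$. With probability at
least $0.88$, we have $\Theta\in\cT$ and
$\tvd(P_\Theta,P_{\hat\Theta})\le2\alpha$. Then
$\|E\|_1\le4d^2\sqrt r/(c_*C_2)$, and H\"older's inequality gives
\[
\|E\|_F^2\le\|E\|_1^{2/3}\Big(\sum_{i,j}E_{ij}^4\Big)^{1/3}\le\frac{rd^2}{64}
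\]
for large $C_2$. Since $r\le c_0d$, with probability $0.99$ we also have
$U^\top U\succeq\frac d4I$ and $V^\top V\succeq\frac d4I$
\cite[Theorem~4.6.1]{Ver}.

Choose orthonormal $R$-guesses $x_1,\dots,x_r$ whose span contains the rows of
$\hat\Theta$, and let $\hat\Pi$ project onto their span. Then
$\|E\|_F^2\ge\|UV^\top(I-\hat\Pi)\|_F^2\ge\frac d4\|(I-\hat\Pi)V\|_F^2$, so
$\|(I-\hat\Pi)V\|_F^2\le rd/16$. Let $\Pi_0$ project onto the eigenvectors of
$J_R$ with indices $h,\dots,r$. Its rank is at least $r/2$, so
$\|V\Pi_0\|_F^2\ge rd/8$. With $\zeta_a$ given by Lemma~\ref{lem:guess} for $x_a$,
\[
\frac{rd}{16}\le\|\hat\Pi V\Pi_0\|_F^2=\sum_{a=1}^r\|\Pi_0V^\top x_a\|^2
\le\sum_{a=1}^r\big(4\lambda_h(J_R)+\zeta_a\big).
\]
With probability $0.99$ we have $\sum_a\zeta_a\le Cr\Delta$, which is at most
$rd/32$ for small $c_0$. The three events together give
$\lambda_h(J_R)\ge d/128$.
\end{proof}

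\section{Low-rank estimation with long messages}\label{sec:long}
In this section $\eps=\infty$ and $d\le\gamma=2^\ell\le d^2$. We prove
Theorem~\ref{thm:long}.

\subsection{Upper bounds with long messages}
For one round we simulate uncompressed samples, as in~\cite{ACT2}. Each user has
its own public, uniformly random set of $2^\ell-1$ cells. It reports its sample if
the sample lies in the set, and a blank otherwise. The probability of reporting is
$(2^\ell-1)/d^2$ whatever the sample, so the reports are independent samples from
$P$. By~\cite[Theorem~2]{JO}, $Crd\log^2(r/\alpha)/\alpha^2$ samples suffice to
estimate any $P\in\cM_{d,r}$ to within $\alpha$ with probability $0.95$. A Chernoff
bound on the number of reports gives the upper bound on $\SC_1$.

With unlimited rounds we may instead apply Theorem~\ref{thm:main}(a) with
$\lfloor\log_2d\rfloor$ bits, which needs at most $Cr^2d\log^2d/\alpha^2$ users.
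The better of the two protocols gives the upper bound on $\SC_\infty$.

\subsection{Lower bounds with long messages}
The bound on $\SC_1$ is Theorem~\ref{thm:main}(b) with $R=1$. For $\SC_\infty$ we
keep the construction of Section~\ref{sec:lower}. If~\eqref{eq:rho} fails, then
$n\ge c\,rd^3/(\alpha^22^\ell)$ and we are done. Otherwise Lemma~\ref{lem:need}
gives $\EE\tr J_R\ge c\,rd$.

We now bound this trace using the $\ell_1$ estimate of Lemma~\ref{lem:sim}. Let
\[
\mathcal S=\{a\in\RR^d:\ r\|a\|^2+(\log d)\|a\|_1^2\le1\},\qquad
\Xi=\max_{a\in\mathcal S}\|U^\top a\| .
\]
Chevet's inequality~\cite[Section~8.7]{Ver} gives, with $g\sim N(0,I_d)$,
\[
\EE\,\Xi\le C\Big(\sqrt r\max_{a\in\mathcal S}\|a\|+\EE\max_{a\in\mathcal S}\langle a,g\rangle\Big)
\le C\Big(1+\frac{\EE\|g\|_\infty}{\sqrt{\log d}}\Big)\le C .
\]
As $\Xi$ is a $1$-Lipschitz function of $U$, its variance is at most $1$, so
$\EE\,\Xi^2\le C$. Applying the definition of $\Xi$ to each column of a query $A$
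gives
\[
\|U^\top A\|_F^2\le\Xi^2\big(r\|A\|_F^2+(\log d)\|A\|_1^2\big).
\]
The same argument bounds $\|AV\|_F^2$. Given $\cF_{t-1}$, a query of round $t$ is
independent of $(U,V)$. So Lemma~\ref{lem:sim} yields
\[
c\,rd\le\EE\tr J_R\le Cn\beta^2\Big(\frac{r2^\ell}{d^2}+\log d\Big)
\le Cn\alpha^2\Big(\frac{2^\ell}{d^2}+\frac{\log d}r\Big),
\]
which is the stated bound.\qed

\appendix
\section{Proof of Lemma~\ref{lem:noise} and Lemma~\ref{lem:weights}}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix unit vectors $z\in E$ and $v\in\RR^m$. For one user let
\[
\xi=\theta\sqrt{2/\pi}\;z^\top D_w^{1/2}Zv
=b\sum_i\mathbf 1\{h(i)=y\}\frac{z_i}{\sqrt{w_i}}\langle g_i,v\rangle .
\]
The pair $(h,y)$ is independent of the $g_i$. Given this pair, $|\xi|$ is the
absolute value of a centered Gaussian with variance
$\sigma^2=\sum_i\mathbf 1\{h(i)=y\}z_i^2/w_i\le1$. By~\eqref{eq:hit} and
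admissibility, $\EE\sigma^2\le1/L$. Thus $\EE|\xi|^q\le q!/(2L)$ for all integers
$q\ge2$. By Bernstein's inequality~\cite[Theorem~2.10]{BLM}, except with
probability $e^{-6m}$, the average of $\xi-\EE\xi$ over $n_0\ge mL$ users is at
most
\[
\sqrt{\frac{12m}{n_0L}}+\frac{6m}{n_0}\le9.5\sqrt{\frac m{n_0L}} .
\]
Take a union bound over $1/4$-nets of the two unit spheres, which give at most
$9^{2m}\le e^{5m}$ pairs. The norm of a bilinear form is at most twice its maximum
over such nets, and $2\cdot9.5\sqrt{\pi/2}\le24$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
\emph{The noise.}
By~\eqref{eq:hit}, $S_i$ is binomial with mean at least $n_0/L\ge m$. Except with
probability $2de^{-m/8}$, every $S_i$ is within a factor $2$ of its mean. Then
$1+Lp_i\le w_i^{(0)}\le20(1+Lp_i)$, which gives (G1) since $L\le d$. Property (G2)
holds with probability $0.99$ for large $C_0$, by the bound on the least singular
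value of a matrix with independent isotropic subgaussian
rows~\cite[Theorem~4.6.1]{Ver}.

Every sketch that is actually run uses a matrix with rows of norm at most $1$, so
Lemma~\ref{lem:noise} applies to it. Split $[d]$ into $\lceil d/m\rceil=\delta^{-2}$
blocks of size at most $m$, and apply the lemma with $w^{(0)}$ to each coordinate
block. Each block of rows of $D_0^{1/2}N$ then has operator norm at most $\tau$,
which gives both parts of (G3). For (G4), note that $w^{(t)}$ is computed from
$Y_t'$ and earlier data, and not from $Y_t$. So we may condition on it and apply
the lemma to $Y_t$ with $w=w^{(t)}$ and $E=D_t^{1/2}\cX$. These applications fail
with total probability at most $3d^2e^{-m}$. For large $C_0$, all the failure
probabilities sum to at most $0.05$.

It remains to show that (G1) and (G3) up to round $t$ prevent an abort in round
$t$.

\emph{A fixed upper bound on the weights.}
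Let the columns of $B$ be a basis of $\cX$, and let $w^*$ minimize
$\log\det(B^\top D_wB)$ over the simplex
$\{w\ge w^{(0)}:\sum_i(w_i-w_i^{(0)})=d\}$. Then $\sum_iw_i^*\le41d$. The $i$th
partial derivative at $w^*$ is $-l_i/(w_i^*)^2$, where
\[
l_i=\big(B(B^\top D_{w^*}B)^{-1}B^\top\big)_{ii}
=\max_{x\in\cX\setminus\{0\}}\frac{x_i^2}{x^\top D_{w^*}x},\qquad
\sum_i\frac{l_i}{w_i^*}=\dim\cX\le r .
\]
By optimality, every $i$ with $w_i^*>w_i^{(0)}$ attains
$l^*=\max_jl_j/(w_j^*)^2$. Hence
$l^*d=\sum_i(w_i^*-w_i^{(0)})\,l_i/(w_i^*)^2\le r$. Since $r/d\le\delta^2$, every
$x\in\cX$ satisfies $|x_i|\le\delta w_i^*\sqrt{x^\top D_{w^*}x}$. The columns of
$PQ_{t-1}$ lie in $\cX$, so
\begin{equation}\label{eq:lewis}
F_i(PQ_{t-1},w^*)\le\delta w_i^*\qquad\text{for all }i.
\end{equation}

\emph{No abort.}
Let $Y,Y'$ be any two of $PQ_{t-1}$, $Y_t$, $Y_t'$, and let $w\ge w^{(0)}$. If
$v^\top\Gamma(Y,w)v=1$, then $\|v\|\le1/\mu$. By (G3),
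$\|D_w^{1/2}(Y-Y')v\|\le2$ and $|((Y-Y')v)_i|\le2\delta w_i$. The first bound
gives $\sqrt{v^\top\Gamma(Y',w)v}\le3$, and so
\begin{equation}\label{eq:compare}
F_i(Y,w)\le3F_i(Y',w)+2\delta w_i .
\end{equation}
By~\eqref{eq:lewis} and~\eqref{eq:compare}, $F_i(Y_t',w^*)\le5\delta w_i^*$.
Suppose that $w\le w^*$ and the algorithm is about to double $w_i$. Then
\[
10\delta w_i<F_i(Y_t',w)\le F_i(Y_t',w^*)\le5\delta w_i^*,
\]
so $w\le w^*$ still holds after the doubling. As $w^{(0)}\le w^*$, the total weight
never exceeds $41d$. Each doubling adds at least $1$ to it, so there are at most
$d$ doublings in all. When the loop ends, \eqref{eq:compare} gives
$F_i(Y_t,w^{(t)})\le32\delta w_i^{(t)}$. The $i$th row of $Q_t$ therefore has norm
$\kappa F_i(Y_t,w^{(t)})/w_i^{(t)}\le1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}
We take a direction that the final subspace misses and iterate it backwards in
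time. If $M$ is large on that direction, we arrive at a vector of $\cX$ that is
almost orthogonal to the columns of $Q_0$, which contradicts (G2).

Let $\sigma=\|M(I-\Pi)\|$ and $\lambda=\delta^{1/T}/8$. Suppose that
\[
\sigma>\frac{4\mu}{\kappa\lambda}=1024\,\tau\,\delta^{-1/T}.
\]
Choose a unit vector $u$ with $\Pi u=0$ and $\|Mu\|=\sigma$. Put $z_T=D^{1/2}u$,
$D_T=D$ and $\psi_T=1$. Then $Y_T^\top z_T=0$ and $\|D_T^{-1/2}z_T\|=\psi_T$. For
$t=T-1,\dots,0$ define
\[
x_t=Pz_{t+1}\in\cX,\qquad \phi_t=\|D_t^{1/2}x_t\|,\qquad
\sigma_t=\frac{\phi_t}{\psi_{t+1}},\qquad
\omega_t=\frac{\|Q_t^\top x_t\|}{\kappa\phi_t},
\]
and, if $t\ge1$,
\[
v_t=\Gamma_t^{-1}Y_t^\top D_tx_t,\qquad z_t=D_t(x_t-Y_tv_t),\qquad
\psi_t=\phi_t\sqrt{1-\omega_t^2}.
\]
Here $\sigma_t$ is the growth of the backward iteration, and $\omega_t$ is its
overlap with $Q_t$. The induction below shows that all denominators are positive.

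By the definition of $Q_t$, we have $v_t^\top\Gamma_tv_t=\omega_t^2\phi_t^2$.
Expanding $z_t$ and using $Y_t^\top D_tx_t=\Gamma_tv_t$ gives, for $1\le t<T$,
\begin{equation}\label{eq:ids}
x_t^\top z_t=\psi_t^2,\qquad
\|D_t^{-1/2}z_t\|^2=\psi_t^2-\mu^2\|v_t\|^2\le\psi_t^2,\qquad
Y_t^\top z_t=\mu^2v_t .
\end{equation}

\emph{The growth persists.}
The weights only increase, so $D_{t-1}^{-1}\preceq D_{t+1}^{-1}$. Using the
symmetry of $P$,
\[
\psi_t^2=z_{t+1}^\top Pz_t=z_{t+1}^\top x_{t-1}
\le\|D_{t-1}^{-1/2}z_{t+1}\|\,\phi_{t-1}\le\psi_{t+1}\phi_{t-1}.
\]
Dividing by $\psi_t\psi_{t+1}$, we get
\begin{equation}\label{eq:A}
\sigma_{t-1}\ge\sigma_t\sqrt{1-\omega_t^2}.
\end{equation}

\emph{The overlap shrinks.}
Since $PQ_{t-1}=Y_t-N_t$, \eqref{eq:ids} gives
\[
Q_{t-1}^\top x_{t-1}=(Y_t-N_t)^\top z_t=\mu^2v_t-N_t^\top D_tx_t+N_t^\top D_tY_tv_t .
\]
Both $\mu\|v_t\|$ and $\|D_t^{1/2}Y_tv_t\|$ are at most $\omega_t\phi_t$, and
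$\|D_t^{1/2}N_t\|\le\mu$ by (G3). So the first and last terms each have norm at
most $\mu\omega_t\phi_t$. By (G4), the middle term has norm at most
$\tau\phi_t=\mu\delta\phi_t$. As $\phi_{t-1}=\sigma_{t-1}\phi_t\sqrt{1-\omega_t^2}$,
\begin{equation}\label{eq:B}
\omega_{t-1}\le\frac{\mu\,(2\omega_t+\delta)}{\kappa\,\sigma_{t-1}\sqrt{1-\omega_t^2}} .
\end{equation}

\emph{Induction.}
We claim that $\omega_t\le\lambda^{T-t}+2\lambda\delta$ for $0\le t<T$. For
$t=T-1$ we have $\phi_{T-1}=\sigma_{T-1}=\sigma$ and
$Q_{T-1}^\top x_{T-1}=-N_T^\top z_T$. So
$\omega_{T-1}\le\mu/(\kappa\sigma)\le\lambda$ by (G3). Now suppose that the claim
holds for the indices $t,\dots,T-1$, where $t\ge1$. Since $\lambda\le1/8$ and
$T\delta^2\le1$,
\[
\sum_{j=t}^{T-1}\omega_j^2\le\frac{2\lambda^2}{1-\lambda^2}+8T\lambda^2\delta^2\le\frac14 .
\]
Hence $\prod_{j\ge t}(1-\omega_j^2)\ge3/4$, and \eqref{eq:A} gives
$\sigma_{t-1}\sqrt{1-\omega_t^2}\ge\sigma/2$. By~\eqref{eq:B},
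\[
\omega_{t-1}\le\frac{2\mu}{\kappa\sigma}(2\omega_t+\delta)\le\lambda(\omega_t+\delta)
\le\lambda^{T-t+1}+2\lambda\delta ,
\]
which proves the claim.

In particular $\omega_0\le\lambda^T+2\lambda\delta<\delta$. But $x_0$ is a nonzero
vector of $\cX$ with $\phi_0\le\|x_0\|$, so (G2) gives
$\omega_0\ge1/(2\kappa)=16\delta$. This contradiction proves the lemma.\qed

\end{document}
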